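# An elementary proof of the coderivative optimality condition for bilevel programming problems

Claude

*Autonomous unpublished manuscript*

The subject of this article is the multiplier rule of Dempe, Dutta and Lohse for optimistic bilevel programs. It concerns smooth problems with a free upper-level variable, a convex lower-level problem with a fixed feasible set, and a mixed lower-level Hessian of full row rank. We give a short proof which needs only Weierstrass' theorem, first-order expansions and matrix algebra. It uses no coderivative calculus, no inverse or implicit function theorem, and no sequence of approximate multipliers. The multiplier is given by a formula, the rule is obtained in its sharper form with the regular coderivative, and upper semicontinuity of the solution set mapping is not assumed. The same argument gives these authors' primal condition for a polyhedral lower-level feasible set.

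Keywords: Bilevel programming; Necessary optimality conditions; Contingent cone; Coderivative

Mathematics Subject Classifications: 90C46; 90C30; 49J53

## 1. Introduction

A bilevel program models two decisions taken one after the other. A leader announces $x\in\mathbb R^n$, and a follower replies with an element of

$$\Psi(x):=\operatorname*{argmin}_y\{f(x,y)\colon y\in K\}. \tag{1}$$

The leader then pays $F(x,y)$. Throughout, $K\subseteq\mathbb R^m$ is convex, $F\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ is differentiable, and $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ is twice continuously differentiable and convex in $y$.

An optimistic leader counts on the most favourable reply and therefore minimizes

$$\varphi_o(x):=\inf_y\{F(x,y)\colon y\in\Psi(x)\},\qquad \inf\emptyset:=+\infty .$$

*Definition 1.1* A pair $(\bar x,\bar y)$ is a *local optimistic solution* if $\bar y\in\Psi(\bar x)$, $F(\bar x,\bar y)=\varphi_o(\bar x)$, and $\bar x$ is a local minimizer of $\varphi_o$.

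*Remark 1.1* Every local optimistic solution is a local optimal solution of

$$\min_{x,y}\{F(x,y)\colon (x,y)\in\operatorname{gph}\Psi\}, \tag{2}$$

where $\operatorname{gph}\Psi=\{(x,y)\colon y\in\Psi(x)\}$.

*Proof* For $x$ near $\bar x$ and $y\in\Psi(x)$ we have $F(x,y)\ge\varphi_o(x)\ge\varphi_o(\bar x)=F(\bar x,\bar y)$. ∎

Let $N_K(y)=\{z\colon\langle z,\eta-y\rangle\le0\ \forall\eta\in K\}$ for $y\in K$, and $N_K(y)=\emptyset$ otherwise. By convexity,

$$y\in\Psi(x)\iff-\nabla_yf(x,y)\in N_K(y). \tag{3}$$

At a given point $(\bar x,\bar y)\in\operatorname{gph}\Psi$ we write

$$\bar z=-\nabla_yf(\bar x,\bar y),\qquad A=\nabla_x(\nabla_yf)(\bar x,\bar y)\in\mathbb R^{m\times n},\qquad B=\nabla^2_{yy}f(\bar x,\bar y)=B^\top .$$

The qualification condition is the ample parametrization condition of Dontchev and Rockafellar [3],

$$\operatorname{rank}A=m. \tag{4}$$

Dempe, Dutta and Lohse [2, Theorem 3.1] showed that, if (4) holds at a local optimistic solution and $\Psi$ is upper semicontinuous, then some $v^*\in\mathbb R^m$ satisfies

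$$0=\nabla_xF(\bar x,\bar y)+A^\top v^*,\qquad 0\in\nabla_yF(\bar x,\bar y)+Bv^*+D^*N_K(\bar y|\bar z)(v^*). \tag{5}$$

Here $D^*$ is Mordukhovich's coderivative, recalled in section 3. This is the concluding result of [2], and we take it as the main one. Three established approaches lead to it.

The first is that of [2]. Optimality is expressed through the coderivative of $\Psi$, which is then evaluated by a theorem of Levy and Mordukhovich [11]. The work is done by the calculus of limiting normals behind that theorem.

The second, the shortest we know of, writes $\operatorname{gph}\Psi$ as the preimage of $\operatorname{gph}N_K$ under $(x,y)\mapsto(y,-\nabla_yf(x,y))$ and quotes the change of coordinates rule [13, Exercise 6.7]. This gives (5) even with the regular coderivative; see Henrion, Outrata and Surowiec [7,8] for conditions of this kind. Now the difficulty lies in the quoted rule. To prove it, one completes the mapping to a local diffeomorphism, applies the inverse function theorem and transforms the cones.

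The third is the quadratic penalty method of McShane [12], as used for [13, Theorem 6.14]; a recent short exposition for equality and conic constraints is [6]. It is elementary, but one has to prove convergence of the penalized minimizers, derive their optimality conditions, bound the approximate multipliers and pass to the limit in the normal cones.

Our proof omits all of these constructions. We fix a point of $\operatorname{gph}N_K$ and adjust only the leader's variable until (3) holds, so that the nonsmooth set takes no part in the analysis. The adjustment is an unconstrained minimization (section 2.1). Substituting one explicit direction then gives both conditions in (5) together (section 3). Section 2.2 is a by-product and is not needed for (5).

The minimization device is borrowed. Adding a distance term to the norm of a residual is how Ioffe [9,10] derives theorems of Lyusternik type from Ekeland's principle [5]. In finite dimensions Weierstrass' theorem suffices. For equality constraints, a multiplier proof with similarly modest prerequisites is due to Brezhneva, Tret'yakov and Wright [1]. As noted above, the sharper form of (5) is also known. What we contribute is the reduction of the entire proof to this one minimization and one substitution.

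## 2. Primal conditions using the contingent cone

### 2.1. *The case of a convex constraint set*

A vector $d$ belongs to the contingent cone $C_M(\bar p)$ of a set $M$ at $\bar p\in M$ if there are $t_k\downarrow0$ and $p^k\in M$ with $p^k=\bar p+t_kd+o(t_k)$. We use the Euclidean norm and the induced matrix norm. Under (4) we put

$$R:=A^\top(AA^\top)^{-1},\qquad\text{so that }AR=I.$$

**THEOREM 2.1** *Let $(\bar x,\bar y)$ be a local optimal solution of* (2) *satisfying* (4). *If $(w,q)\in C_{\operatorname{gph}N_K}(\bar y,\bar z)$ and $Au+Bw+q=0$, then*

$$\langle\nabla_xF(\bar x,\bar y),u\rangle+\langle\nabla_yF(\bar x,\bar y),w\rangle\ge0. \tag{6}$$

*Proof* Take $t_k\downarrow0$ and $z^k\in N_K(y^k)$ with $(y^k,z^k)=(\bar y,\bar z)+t_k(w,q)+o(t_k)$. Fix $c>\|R\|$, and let $x^k$ minimize over $\mathbb R^n$ the continuous, coercive function

$$\theta_k(x):=\|x-\bar x-t_ku\|+c\,\|h_k(x)\|,\qquad h_k(x):=\nabla_yf(x,y^k)+z^k .$$

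Expanding $\nabla_yf$ at $(\bar x,\bar y)$ gives

$$\|x^k-\bar x-t_ku\|\le\theta_k(x^k)\le\theta_k(\bar x+t_ku)=c\,\|t_k(Au+Bw+q)+o(t_k)\|=o(t_k). \tag{7}$$

In particular $(x^k,y^k)\to(\bar x,\bar y)$, so the Jacobians $A_k:=\nabla h_k(x^k)$ tend to $A$. For large $k$, therefore, $R_k:=A_k^\top(A_kA_k^\top)^{-1}$ exists and $\|R_k\|<c$.

Fix such a $k$ and put $r=h_k(x^k)$. Since $A_kR_k=I$, we have $h_k(x^k-sR_kr)=(1-s)r+o(s)$ as $s\downarrow0$. Hence

$$0\le\theta_k(x^k-sR_kr)-\theta_k(x^k)\le s\,(\|R_k\|-c)\,\|r\|+o(s),$$

which forces $r=0$. Thus $-\nabla_yf(x^k,y^k)=z^k\in N_K(y^k)$, and $y^k\in\Psi(x^k)$ by (3).

Local optimality now gives $F(x^k,y^k)-F(\bar x,\bar y)\ge0$ for large $k$. Divide by $t_k$, use (7) and let $k\to\infty$ to obtain (6). ∎

### 2.2. *The polyhedral case*

The next statement is [2, Theorem 2.6], without the semicontinuity assumption. (The matrix $B$ is misprinted there as $\nabla^2_{xx}f$.) In [2] it is deduced from the protodifferentiability of $\Psi$ established in [3]. We need only one inclusion of the known reduction lemma for polyhedra [4, Lemma 2E.4], and we prove that inclusion.

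**COROLLARY 2.1** *Let $(\bar x,\bar y)$ be a local optimal solution of* (2) *satisfying* (4), *let $K$ be polyhedral, and put $K_*=\{w\in C_K(\bar y)\colon\langle\bar z,w\rangle=0\}$. Then* (6) *holds for all $(u,w)$ with*

$$0\in Au+Bw+N_{K_*}(w).$$

*Proof* Put $q=-Au-Bw\in N_{K_*}(w)$. As $K_*$ is a cone, we have $w\in K_*$, $\langle q,w\rangle=0$, and $\langle q,e\rangle\le0$ for all $e\in K_*$.

The polyhedral cone $C_K(\bar y)$ contains $K-\bar y$ and is generated by finitely many vectors $e_j$. For each of them, either $\langle\bar z,e_j\rangle<0$, or $\langle\bar z,e_j\rangle=0$ and then $\langle q,e_j\rangle\le0$. So for small $t>0$ the form $\langle\bar z+tq,\cdot\rangle$ is nonpositive on $C_K(\bar y)$. It also vanishes at $w$, whence

$$\langle\bar z+tq,\ \eta-(\bar y+tw)\rangle\le0\qquad\forall\eta\in K.$$

By polyhedrality, $\bar y+tw\in K$ for small $t>0$. Consequently $\bar z+tq\in N_K(\bar y+tw)$ for these $t$. Thus $(w,q)\in C_{\operatorname{gph}N_K}(\bar y,\bar z)$, and Theorem 2.1 applies. ∎

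## 3. Dual conditions using the coderivative

We adopt the definitions of [2, section 3, formula (30)]. For $z\in N_K(y)$, the regular coderivative, called the adjoint mapping in [2], is

$$\hat D^*N_K(y|z)(v^*)=\{w^*\colon\langle w^*,w\rangle\le\langle v^*,q\rangle\ \ \forall(w,q)\in C_{\operatorname{gph}N_K}(y,z)\}. \tag{8}$$

Mordukhovich's coderivative is the outer limit

$$D^*N_K(\bar y|\bar z)(v^*)=\limsup_{\substack{(y,z)\to(\bar y,\bar z),\ z\in N_K(y)\\ v\to v^*}}\hat D^*N_K(y|z)(v).$$

Taking constant sequences shows that it contains $\hat D^*N_K(\bar y|\bar z)(v^*)$.

**THEOREM 3.1** *Let $(\bar x,\bar y)$ be a local optimistic solution or, more generally, a local optimal solution of* (2). *Assume* (4) *and put $v^*:=-R^\top\nabla_xF(\bar x,\bar y)$. Then*

(i) $0=\nabla_xF(\bar x,\bar y)+A^\top v^*$,

(ii) $0\in\nabla_yF(\bar x,\bar y)+Bv^*+\hat D^*N_K(\bar y|\bar z)(v^*)$.

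*In particular,* (5) *holds.*

*Proof* By Remark 1.1, the point solves (2) locally in either case. For arbitrary $\xi\in\mathbb R^n$ and $(w,q)\in C_{\operatorname{gph}N_K}(\bar y,\bar z)$, the vector

$$u=\xi-R(A\xi+Bw+q)$$

satisfies $Au+Bw+q=0$. Substituting it in (6) yields

$$\langle\nabla_xF(\bar x,\bar y)+A^\top v^*,\xi\rangle+\langle\nabla_yF(\bar x,\bar y)+Bv^*,w\rangle+\langle v^*,q\rangle\ge0 .$$

The choice $(w,q)=0$ gives (i), because $\xi$ is arbitrary. The choice $\xi=0$ gives (ii), by (8). ∎

Conditions (i) and (ii) can exclude points which (5) accepts.

*Example 3.1* Let $n=m=1$, $K=[0,\infty)$, $f(x,y)=\tfrac12y^2-xy$ and $F(x,y)=-y$. Then $\Psi(x)=\{\max(x,0)\}$, and the origin is not locally optimal. There $A=-1$, so (i) forces $v^*=0$.

For $z<0$ the contingent cone to $\operatorname{gph}N_K$ at $(0,z)$ is $\{0\}\times\mathbb R$. Hence $D^*N_K(0|0)(0)=\mathbb R$, and (5) holds. But $(1,0)\in C_{\operatorname{gph}N_K}(0,0)$, so $1\notin\hat D^*N_K(0|0)(0)$, and (ii) fails.

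*Remark 3.1* Let $K=\mathbb R^m$, let $F$ depend on $x$ only, and let $f(x,y)=\langle h(x),y\rangle$ with $h$ twice continuously differentiable. Then $\operatorname{gph}\Psi=h^{-1}(0)\times\mathbb R^m$, and the first condition in (5) is Lagrange's rule for $\min\{F(x)\colon h(x)=0\}$ under linear independence of the constraint gradients. Every proof of (5) therefore also proves that classical rule. In the argument above, the general case requires no analysis beyond this special case: the function $h$ is merely replaced by $h_k$.
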